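# On Adaptivity and Attribute Noise in Learning μ-Perceptron Networks with Large Weights on the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golea, Marchand and Hancock learn several classes of nonoverlapping (μ) perceptron networks with binary weights, on the uniform distribution, from one batch of statistical estimates. We show that this approach cannot be extended to unrestricted weights, whichever statistics are chosen. For an absolute constant $c>0$, all large $n$, and all positive integers $K,L\le(\log n)^c$, we construct a class of monotone μ-perceptron networks on $n$ inputs, with a known architecture and integer weights of size $n^{O(K)}$. A learner that asks $n^K$ statistical queries of tolerance $n^{-K}$ in fewer than $L$ rounds has expected error at least $1/2-o(1)$ on this class. For fixed $L$, the class is learnable with polynomial resources in $L$ rounds, so each additional round strictly increases what can be learned. For $L=1$ we also show that, if each input bit is flipped with probability at least $n^{-1/25}$ (and at most $1/2$), then every algorithm using $n^K$ examples has expected error at least $1/2-o(1)$, whatever its running time. The results need no complexity assumptions.

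**Key Words:** Nonoverlapping Neural Networks, Statistical Queries, Adaptivity, Attribute Noise, Chow Parameters, Lower Bounds.

## 1 Introduction

Many learning algorithms use their examples only to estimate a list of probabilities that is fixed in advance. Such algorithms are simple, and they tolerate random classification noise (Kearns, 1998). They have been especially successful for read-once concepts on the uniform distribution, where the effect of a variable cannot be cancelled by a second occurrence of it.

Golea, Marchand and Hancock (1996) applied this approach to nonoverlapping, or μ, perceptron networks. They learn unions, decision lists and generalized decision lists of perceptrons with binary weights, by estimating the *influence* of each variable and the *effect* of each variable on the influence of each other one. They remark that the main difficulty in treating a new class is to find the appropriate statistics. They also ask whether general μ-perceptron networks, which are learnable with membership queries (Hancock et al., 1994), can be learned from uniform examples alone.

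An algorithm of their kind has two properties. First, it needs only one round of estimates. Second, because each estimate involves at most two variables, it tolerates *attribute noise*: if each input bit is flipped with a known, fixed probability $\eta<1/2$, the correlation of the label with a product of $j$ variables is merely multiplied by $(1-2\eta)^j$.

We show that no learner for general μ-perceptron networks has either property with polynomial resources. Let $n$ be large and let $K,L\le(\log n)^c$ be positive integers, where $c$ is a small absolute constant. We construct a class $\mathcal F(n,K,L)$ of monotone μ-perceptron networks that share one architecture and have integer weights of size at most $n^{211K}$. On the uniform distribution:

- With $L-1$ rounds of arbitrary statistical queries, $n^K$ in number and of tolerance $n^{-K}$, the expected error is at least $1/2-n^{-1/(50L)}$ (theorem 8).
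- With $L$ rounds, $n$ queries of tolerance $\epsilon/(4n)^L$ give error at most $\epsilon$ (theorem 9).
- For $L=1$, with $n^K$ examples and attribute noise of known rate $\eta\in[n^{-1/25},1/2]$, the expected error of any algorithm is at least $1/2-n^{-1/50}$ (theorem 10).

Since $K$ can be any constant, both lower bounds are superpolynomial as soon as weights of size $n^{\omega(1)}$ are allowed. They say nothing about binary weights, nor about unrestricted learners that receive noise-free examples.

There are several earlier lower bounds for one round of statistical queries. Kasiviswanathan et al. (2011) separate one round from two on the uniform distribution, using a class built from parity functions. Daniely and Feldman (2019) and Dagan and Feldman (2020) prove exponential one-round bounds for single perceptrons, but the hard distribution is chosen together with the target. Our bound is smaller than these. However, it holds for a growing number of rounds, on the uniform distribution, and for monotone read-once concepts. For attribute noise on the uniform distribution, Bshouty et al. (2003) gave a Fourier criterion for unlearnability and applied it to parities. Our last proof uses the same criterion. We know of no earlier superpolynomial bound of either kind for μ-perceptron networks on the uniform distribution with constant error.

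The construction starts from two perceptrons that differ noticeably on a biased product distribution, although their low-order statistics nearly coincide. Exact coincidence is excluded by the argument of Chow (1961). On the uniform distribution, De et al. (2014) show that first-order statistics within Euclidean distance $\epsilon^{O(\log^2(1/\epsilon))}$ determine a perceptron up to error $\epsilon$ among all bounded functions, and that polynomial accuracy does not suffice.

Several of our tools are borrowed. Pushing a discrepancy to ever larger and rarer scales is an idea found in Simons (1977) and behind the weight bound of Beigel (1994). We conceal a computation by secret sharing, as in Chaum (1988) and Ishai et al. (2003, 2007), and we merge linear equations as in Karp (1972). We amplify small differences with recursive majorities, following O'Donnell (2004); see Feldman et al. (2011) for such amplification in the statistical query model.

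## 2 Definitions

A *perceptron* tests whether $\sum_i w_ix_i\ge\theta$. A *μ-perceptron network*, or *μ-network*, is a rooted tree whose leaves are distinct input variables and whose internal nodes are perceptrons. The tree is its *architecture*. The network is *monotone* if the function it computes is monotone.

Boolean values are written $\pm1$, except in section 4.2, where they are written $0,1$. This change affects only the thresholds. Logarithms are to base 2 unless stated otherwise.

On the uniform distribution we write $\langle f,g\rangle=E[fg]$ and $\|f\|=\langle f,f\rangle^{1/2}$. The Fourier coefficients of $f$ are $\hat f(S)=\langle f,\prod_{i\in S}x_i\rangle$. We call $f$ *balanced* if $E[f]=0$. A *statistic of order $k$* is a number $E[f\varphi]$, where $|\varphi|\le1$ and $\varphi$ depends on at most $k$ variables. Influences and effects are computed from statistics of order 2.

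The *recursive majority* $M_h$ is the complete ternary tree of height $h$ with a majority gate at each internal node. It is a balanced monotone μ-network on $3^h$ inputs.

## 3 The Learning Criteria

The *error* of a hypothesis $f^*$ on a target $f$ is $P(f^*(\mathbf x)\ne f(\mathbf x))$, where $\mathbf x$ is uniform and free of noise. The hypothesis may be any boolean function.

A *statistical query* is a function $\psi(\mathbf x,y)$ with values in $[-1,1]$. An oracle of *tolerance* $\tau$ may answer it with any number within $\tau$ of $E[\psi(\mathbf x,f(\mathbf x))]$. A learner works in $r$ *rounds* if it submits its queries in $r$ batches, each chosen from the answers to the earlier batches. A query may depend on all $n$ variables and need not be efficiently computable.

An example with *attribute noise of rate* $\eta$ (Shackelford & Volper, 1988) is a pair $(\tilde{\mathbf x},f(\mathbf x))$. Here $\mathbf x$ is uniform, and $\tilde{\mathbf x}$ is obtained by flipping each bit of $\mathbf x$ independently with probability $\eta$. The learner knows $\eta$.

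In our lower bounds the target is drawn at random from a class known to the learner. We bound the error averaged over the target, the examples and the learner's coins. The same bound then holds for at least one fixed target.

## 4 The Lower Bounds

### 4.1 Preliminary Lemmas

We need two standard facts. Put $S_h(\rho)=\sum_S\hat M_h(S)^2\rho^{|S|}$.

**Lemma 1** *Let $(a_i,b_i)$ be independent pairs of unbiased signs with $E[a_ib_i]=\rho_i$. Then*
$$E[M_h(\mathbf a)M_h(\mathbf b)]=\sum_S\hat M_h(S)^2\prod_{i\in S}\rho_i .$$
*Moreover, $S_h(\rho)\le(3/4)^h/(1-\rho)$ for $0\le\rho<1$.*

**Proof:** The identity follows by expanding both factors. The majority of three signs is $(a+b+c-abc)/2$. So if $t=S_h(\rho)$ and $t'=S_{h+1}(\rho)$, then $t'=(3t+t^3)/4$, and
$$\frac{t'}{1-t'}=\frac{3+t^2}{4+t+t^2}\cdot\frac t{1-t}\le\frac34\cdot\frac t{1-t}.$$
The bound follows by induction from $S_0(\rho)=\rho$. □

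**Lemma 2** *Let $Y$ be a random function, $Y'$ an independent copy of it, and $\varphi$ a fixed function with $\|\varphi\|\le1$. Then*
$$E|\langle\varphi,Y\rangle|\le\big(E\langle Y,Y'\rangle^2\big)^{1/4}.$$

**Proof:** Let $R(\mathbf x,\mathbf x')=E[Y(\mathbf x)Y(\mathbf x')]$. Then $E\langle\varphi,Y\rangle^2$ is the average of $\varphi(\mathbf x)\varphi(\mathbf x')R(\mathbf x,\mathbf x')$ over independent $\mathbf x,\mathbf x'$. The average of $R^2$ is $E\langle Y,Y'\rangle^2$. Apply the Cauchy–Schwarz inequality twice. □

### 4.2 Two Perceptrons with Nearly the Same Statistics

Fix integers $k,J\ge2$. In this section a quantity is *small* if it is at most $(k\log J)^C$ for an absolute constant $C$. We proceed in three steps:

1. We find two polynomials whose Taylor expansions nearly agree, although a linear function of the exponents separates their monomials.
2. We turn them into two distributions on words that look nearly alike at any $k$ positions.
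3. We describe both distributions by one system of linear equations in independent bits, without letting any $k$ bits reveal more than $k$ positions of the word.

The variables are $z_0,\dots,z_J$ and $y_0,\dots,y_J$. The *charge* of a monomial is $\sum_j(-2)^ju_j$, where $u_j$ is the exponent of $z_j$. For functions analytic near a point $\mathbf q$, we write $F\equiv G$ if they have the same Taylor polynomial of degree $k$ at $\mathbf q$. Let $\kappa=(-1/2)^J$.

**Lemma 3** *There are polynomials $Q_0,Q_1$ with nonnegative coefficients, and a point $\mathbf q$ with all coordinates in $(0,1]$ and all $z_j=1$, such that:*

1. *Every monomial of $Q_b$ has charge $b$, and $Q_b(\mathbf q)=1$.*
2. *$Q_1\equiv z_J^{\kappa}Q_0$.*
3. *$Q_0+Q_1=D^{-1}\sum_\omega \mathrm{coef}(\omega)\,\mathrm{mon}(\omega)$, where $D$ is a positive integer and $\omega$ ranges over the binary strings of some small length. The integer $\mathrm{coef}(\omega)\ge0$ and the monomial $\mathrm{mon}(\omega)$, written as a list of factors with repetition, are computable from $k,J,\omega$ in small time.*

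**Proof:** See Appendix A. □

Let the alphabet $\Sigma$ consist of the variables and a blank, so that $|\Sigma|=2J+3$. Each variable $a$ has a value $q_a$ at $\mathbf q$, and we give the blank the value 1. Choose a small $s\ge2k$ that bounds the lengths of all the lists $\mathrm{mon}(\omega)$. For a word $X\in\Sigma^s$ put $q^X=\prod_iq_{X_i}$. The charge of $X$ is the charge of the product of its nonblank letters.

For $b=0,1$, define a distribution $\nu_b$ on words of charge $b$. Draw a term of $Q_b$ with probability equal to its value at $\mathbf q$. List the factors of its monomial, pad the list with blanks to length $s$, and permute it uniformly at random.

**Lemma 4** *If $\psi:\Sigma^s\to[-1,1]$ depends on at most $k$ positions, then*
$$|E_{\nu_1}\psi-E_{\nu_0}\psi|\le(7J)^k2^{-J}.$$
*Moreover, there is a boolean circuit of small size, reading the binary code of a word $X$ and a string $r$, whose number $N(X)$ of accepted strings $r$ satisfies*
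$$N(X)\,q^X=D\,s!\,\big(\nu_0(X)+\nu_1(X)\big).\tag{1}$$

**Proof:** Fix $k$ positions and a pattern of letters on them, in which the letter $a$ occurs $k_a$ times. Given the exponent vector $\mathbf u$ of the monomial drawn, the pattern has probability
$$p(\mathbf u)=\frac{\prod_{a\in\Sigma}u_a(u_a-1)\cdots(u_a-k_a+1)}{s(s-1)\cdots(s-k+1)},$$
where $u_{\rm blank}$ is $s$ minus the sum of the exponents. This is a polynomial of degree $k$ in $\mathbf u$.

Replace the exponent of each variable $a$ in $p$ by the operator $a\,\partial/\partial a$. This gives a differential operator of order $k$. Applying it at $\mathbf q$ to part 2 of lemma 3, we get
$$E_{\nu_1}p(\mathbf u)=E_{\nu_0}p(\mathbf u'),$$
where $\mathbf u'$ is $\mathbf u$ with $\kappa$ added to the exponent of $z_J$.

Each of the $k$ factors in the numerator of $p$ has absolute value at most $s+1$ at both $\mathbf u$ and $\mathbf u'$, and changes by at most $2^{-J}$. Each factor in the denominator is at least $(s+1)/2$. Hence $|p(\mathbf u')-p(\mathbf u)|\le2^{k-J}$. Summing over the $(2J+3)^k$ patterns proves the first claim.

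The circuit reads $r$ as a triple $(\omega,t,\pi)$. It accepts if $0\le t<\mathrm{coef}(\omega)$, if $\pi$ is the table of a permutation of $s$ positions, and if $X$ is the padded list $\mathrm{mon}(\omega)$ rearranged by $\pi$. Part 3 of lemma 3 gives both the size bound and eq. 1. □

**Lemma 5** *There is an absolute constant $C\ge1$ with the following property. Let $Z=(k\log J)^C$. There are a product distribution on at most $JZ$ bits and two perceptrons $g_0,g_1$ on these bits such that:*

1. *The weights are integers of absolute value at most $2^{J+Z}$, and corresponding weights of $g_0$ and $g_1$ have the same sign.*
2. *$2^{-Z}\le P(g_0\ne g_1)\le1/8$.*
3. *Corresponding statistics of order $k$ differ by at most $(7J)^k2^{-J}$.*

**Proof:** We first introduce the bits and a system of linear equations over the integers.

*The word.* For $i\le s$ and $a\in\Sigma$, take a bit $\xi_{i,a}$ with
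$$P(\xi_{i,a}=1)/P(\xi_{i,a}=0)=q_a/|\Sigma|.$$
Impose $\sum_a\xi_{i,a}=1$ for each $i$. A solution spells a word $X$. The probability of spelling $X$ is $\theta q^X$, where $\theta\ge(e|\Sigma|)^{-s}$ does not depend on $X$.

All further bits are unbiased. Take bits for the binary code of each letter $X_i$. Equate each such bit to the sum of the $\xi_{i,a}$ over the letters $a$ whose code has a 1 in that place.

*The shares.* Let $\mathbf w$ list the values on all wires of the circuit of lemma 4, including its input wires. The statement that $\mathbf w$ is an accepting computation on $X$ is a small system of equations over $GF(2)$,
$$R(\mathbf w)+\sum_{i=1}^sA_i(X_i)=\mathbf 0,\tag{2}$$
where $R$ has degree at most 2 and $A_i$ is linear in the code of $X_i$. It has $N(X)$ solutions.

We do not take $\mathbf w$ among our bits. We take instead $2k+1$ vectors $\mathbf w^1,\dots,\mathbf w^{2k+1}$, called shares, whose sum over $GF(2)$ stands for $\mathbf w$. Since $R$ is quadratic, we can write
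$$R\Big(\sum_j\mathbf w^j\Big)=\sum_{j,l}R_{jl}(\mathbf w^j,\mathbf w^l).$$

Call each position $i$ and each pair $(j,l)$ a *party*. Party $i$ sees $X_i$ and contributes $A_i(X_i)$. Party $(j,l)$ sees two shares and contributes $R_{jl}(\mathbf w^j,\mathbf w^l)$. If $\mathbf c_p$ denotes the contribution of party $p$, eq. 2 says that $\sum_p\mathbf c_p=\mathbf 0$.

*The pads.* For each unordered pair of distinct parties, take a vector of bits $\mathbf b_{pp'}$, called a pad, which both parties see. The *test* of party $p$ is the condition
$$\mathbf c_p=\sum_{p'\ne p}\mathbf b_{pp'}\quad\text{over }GF(2).$$
It is computed from what $p$ sees by a small circuit of AND and XOR gates with constants. For each gate, with inputs $a$ and $b$, take two new bits $c,d$ and impose the integer equation $a+b=2c+d$. This forces $c$ to be the AND and $d$ the XOR of the inputs. Finally, equate the output of each test to 1.

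Let $\mathcal E$ be the event that all the integer equations hold. The number of equations is small, and so is the number $U$ of unbiased bits.

*The probability of $\mathcal E$.* We use the following fact. On a complete graph, the linear map that sends a labeling of the edges over $GF(2)$ to its sums at the vertices is onto the vertex labelings of total zero. All such vertex labelings therefore have equally many preimages.

Thus shares that violate eq. 2 cannot be completed to a point of $\mathcal E$. Shares that satisfy it can be completed in a positive number of ways, which depends neither on the shares nor on $X$. Consequently
$$P(\mathcal E\text{ holds and the word is }X)=\theta'N(X)q^X$$
for a constant $\theta'\ge\theta2^{-U}$. By eq. 1, $P(\mathcal E)\ge\theta 2^{-U}$, and given $\mathcal E$ the word has distribution $(\nu_0+\nu_1)/2$. Also $P(\mathcal E)\le1/8$, because at least three unbiased gate bits are forced by the other bits.

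*What $k$ bits reveal.* On $\mathcal E$, every bit is a function of what some one party sees. So any $k$ bits are determined by what a set $\mathcal T$ of at most $k$ parties sees. Condition on $\mathcal E$ and on $X$.

The shares are uniform among those whose sum solves eq. 2. The parties in $\mathcal T$ see at most $2k$ of the $2k+1$ shares, and these are uniform and independent, whatever $X$ is.

Now fix all the shares, and take any values of the pads seen by $\mathcal T$ that pass the tests of $\mathcal T$. The remaining tests prescribe vertex sums of total zero on the complete graph of the other parties. By the fact above, the number of completions is always the same. So the pads seen by $\mathcal T$ are uniform among those that pass the tests of $\mathcal T$. This set depends only on the letters and shares that $\mathcal T$ sees.

It follows that, for any $\varphi$ with $|\varphi|\le1$ that depends on $k$ bits, the function $\psi(X)=E[\varphi\mid\mathcal E,X]$ depends on at most $k$ positions of $X$.

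*The perceptrons.* Write the integer equations as $\Lambda_0=0,\Lambda_1=0,\dots$. The coefficients of each $\Lambda_t$, and its values on boolean inputs, have absolute value at most $2J+3$. Hence $\Lambda=\sum_t(10J)^t\Lambda_t$ vanishes exactly on $\mathcal E$, and every $\xi_{i,a}$ has a nonzero coefficient in $\Lambda$. Let
$$\ell=\sum_{i,j}(-2)^j\xi_{i,z_j},\qquad A=s2^{J+3},$$
so that $|2\ell-1|<A$ on all inputs. Define
$$g_0=1\iff A\Lambda+(2\ell-1)>0,\qquad g_1=1\iff A\Lambda-(2\ell-1)>0.$$
The signs of the weights are those of $\Lambda$, and the weights have at most $J$ plus a small number of binary digits.

Outside $\mathcal E$ the two perceptrons agree. On $\mathcal E$, the number $\ell\in\{0,1\}$ is the charge of the word, and $g_0=\ell$, $g_1=1-\ell$. So $P(g_0\ne g_1)=P(\mathcal E)$ and
$$E[(g_0-g_1)\varphi]=\tfrac12P(\mathcal E)\,(E_{\nu_1}\psi-E_{\nu_0}\psi).$$
Lemma 4 gives part 3. There are $s|\Sigma|+U$ bits in all, so the remaining claims hold when $C$ is large enough. □

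### 4.3 The Hard Networks

We now return to the uniform distribution and to the values $\pm1$. Let $c_0=1/(2C)$, with $C$ as in lemma 5.

**Lemma 6** *For all large $h$ and all $2\le k\le h^{c_0}$, there are balanced monotone μ-networks $U_0,U_1$, with a common architecture on $m\le h^5$ inputs and integer weights of size at most $2^{2kh}$, such that*
$$2^{-h/5}\le P(U_0\ne U_1)\le\tfrac12,\qquad\sum_{|S|\le k}\big(\hat U_0(S)-\hat U_1(S)\big)^2\le2^{-kh}.$$

**Proof:** Apply lemma 5 with $J=kh\le h^2$. For large $h$ we have $Z\le h/10$.

Replace each input bit of $g_b$ by a perceptron that compares a number made of $2J$ new uniform bits with a threshold. Choose the threshold so that the probability of the output 1 is correct to within $2^{-2J}$. This changes the product distribution by at most $JZ2^{-2J}\le2^{-J}$ in total variation. The resulting two-layer networks $G_0,G_1$ disagree with some probability $\zeta_0\in[2^{-Z-1},1/4]$.

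Given the outputs of the first layer, the expectation of a product of at most $k$ inputs is a function of at most $k$ of these outputs, bounded by 1. So, for $|S|\le k$,
$$|\hat G_0(S)-\hat G_1(S)|\le2\big((7J)^k2^{-J}+2\cdot2^{-J}\big)\le4(7J)^k2^{-J}.\tag{3}$$

On disjoint inputs $\mathbf x,\mathbf x',y$, define
$$U_b=\mathrm{Maj}\big(G_b(\mathbf x),-G_b(\mathbf x'),y\big)=\tfrac12\big(G_b(\mathbf x)-G_b(\mathbf x')+y+yG_b(\mathbf x)G_b(\mathbf x')\big).$$
Exchanging $\mathbf x$ with $\mathbf x'$ and negating $y$ negates $U_b$, so $U_b$ is balanced. It has $m\le4J^2Z+1\le h^5$ inputs, and its weights are at most $2^{2J}$.

The networks $U_0,U_1$ disagree with probability at most $2\zeta_0\le1/2$. They do disagree whenever $G_0,G_1$ disagree on $\mathbf x$, agree on $\mathbf x'$, and $y=G_0(\mathbf x')$. This has probability $\zeta_0(1-\zeta_0)/2\ge2^{-Z-3}\ge2^{-h/5}$.

The displayed formula shows that eq. 3 also holds for $U_0,U_1$. The sum of squares in the lemma is therefore at most $16(m+1)^k(7J)^{2k}2^{-2kh}$, which is below $2^{-kh}$ for large $h$.

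Finally, corresponding weights have the same sign. Negating the same inputs in both networks makes both monotone, and preserves the other properties. □

Let $c=c_0/4$. For the rest of section 4, $n$ is sufficiently large and $K,L$ are positive integers not exceeding $(\log n)^c$. Set
$$h=\Big\lfloor\frac{\log_3n}{3L}\Big\rfloor,\qquad k=500KL,\qquad\gamma=2^{-h/5}.$$
Then $k\le h^{c_0}$, so lemma 6 applies. Since $(\log_32)/15>1/25$, we have
$$\gamma\le n^{-1/(25L)},\qquad\gamma^{k/4}\le n^{-5K},\qquad(3/4)^h\le\gamma^2.\tag{4}$$

A *unit* is a copy of $U_0$ or of $U_1$, and its *choice* is the bit that says which. We define *blocks* recursively:

- A block of level 0 is $M_h$ applied to $3^h$ input variables.
- A block of level $t\ge1$ is $M_h$ applied to $3^h$ units, called units of level $t$. Each of the $m$ inputs of each of these units is a separate block of level $t-1$.

No variable is used twice. A block of level $L$ uses $3^h(m3^h)^L\le3^{3Lh}\le n$ variables and contains at most $n$ units. Let $f_\sigma$ be the function it computes when the vector of choices is $\sigma$. The class $\mathcal F(n,K,L)$ consists of all the $f_\sigma$. Its members are monotone μ-networks with one architecture and weights of size at most $2^{2kh}\le n^{211K}$. A *random target* is $f_\sigma$ with $\sigma$ uniform.

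Whatever $\sigma$ is, every unit and every block is balanced. In particular, the inputs of a unit are independent unbiased signs.

Put $\zeta=P(U_0\ne U_1)$ and $\Delta=U_1-U_0$. Split $\Delta=\Delta^{\le}+\Delta^{>}$ into its Fourier terms of degree at most $k$ and of degree above $k$. By lemma 6,
$$\zeta\ge\gamma,\qquad\|\Delta\|^2=4\zeta\le2,\qquad\|\Delta^{\le}\|\le2^{-kh/2}\le n^{-5K}.\tag{5}$$

Let a unit $v$ have input blocks $H_1,\dots,H_m$. Changing its choice from 0 to 1 adds to the function computed by the network the term
$$I_v\cdot\Delta(H_1,\dots,H_m).\tag{6}$$
Here $I_v\in\{0,1\}$ indicates that the output of the network is sensitive to the output of $v$. It depends only on the variables and choices outside the subtree of $v$.

The next lemma says that a block is unpredictable until the choices at its own level are known.

**Lemma 7** *Take a block of level $t\ge1$ and fix all choices below level $t$. Let $H,H'$ be the functions it computes under two independent uniform settings of its choices of level $t$. Then*
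$$E\langle H,H'\rangle^2\le E\langle H,H'\rangle\le\gamma.$$
*Consequently, any hypothesis that is independent of the choices of level $L$ has expected error at least $(1-\sqrt\gamma)/2$ on a random target.*

**Proof:** The two outputs of a unit of level $t$ have correlation 1 if its two choices agree, and $1-2\zeta\ge0$ otherwise. These correlations are independent, with mean $1-\zeta$. By lemma 1, $\langle H,H'\rangle\in[0,1]$, and its expectation is $S_h(1-\zeta)\le\gamma^2/\zeta\le\gamma$.

For the last claim take $t=L$. Any fixed $f^*$ has $E\langle f^*,H\rangle\le\|EH\|=(E\langle H,H'\rangle)^{1/2}\le\sqrt\gamma$. □

### 4.4 Learning in Few Rounds

To detect the choice of a unit, a query must be correlated with a product of more than $k$ of its inputs. A learner that has not yet learned the level below cannot form such a query. It therefore gains only one level in each round.

**Theorem 8** *Let $n$ be sufficiently large and let $K,L\le(\log n)^c$ be positive integers. Consider a learner that asks at most $n^K$ statistical queries in at most $L-1$ rounds. There is an oracle of tolerance $n^{-K}$ against which its expected error, on a random target from $\mathcal F(n,K,L)$ and the uniform distribution, is at least $1/2-n^{-1/(50L)}$.*

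**Proof:** Let $f^{[t]}$ be the target with all choices above level $t$ reset to 0. In the *ideal run*, each query of round $t$ is answered by its exact expectation for $f^{[t]}$. The oracle gives the ideal answer whenever it is within the tolerance, and the exact answer otherwise.

Fix the learner's coins. In the ideal run, the queries of round $t$ depend only on choices below level $t$. The hypothesis depends only on choices below level $L$, so lemma 7 applies to it. It remains to show that the ideal answers are almost always within the tolerance.

Write a query of round $t$ as $\psi_0(\mathbf x)+y\psi_1(\mathbf x)$, where $|\psi_1|\le1$. Its ideal answer is off by $|\langle\psi_1,f_\sigma-f^{[t]}\rangle|$.

Pass from $f_\sigma$ to $f^{[t]}$ by resetting the units one at a time, from level $L$ down to level $t+1$. When a unit $v$ is reset, everything below it still has its true choices. By eq. 6, this step contributes at most
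$$|\langle\psi_1I_v,\Delta(H_1,\dots,H_m)\rangle|.$$

Let $l>t$ be the level of $v$. Condition on all choices except those of level $l-1$ in the blocks $H_1,\dots,H_m$. Since $l-1\ge t$, the function $\psi_1I_v$ is now fixed. The $H_i$ are independent random functions of the kind treated in lemma 7.

By eq. 5, $\Delta^{\le}$ contributes at most $n^{-5K}$. Let $Y=\Delta^{>}(H_1,\dots,H_m)$, and let $Y'$ be an independent copy built from $H'_1,\dots,H'_m$. The blocks are balanced and use disjoint variables, so
$$\langle Y,Y'\rangle=\sum_{|S|>k}\hat\Delta(S)^2\prod_{i\in S}\langle H_i,H_i'\rangle.$$
The Cauchy–Schwarz inequality and lemma 7 give $E\langle Y,Y'\rangle^2\le\|\Delta\|^4\gamma^k\le4\gamma^k$. By lemma 2 and eq. 4, the expected contribution of $Y$ is at most $2n^{-5K}$.

There are at most $n$ units. So, given the choices below level $t$, the ideal answer is off by at most $3n^{1-5K}$ in expectation. By Markov's inequality it violates the tolerance with probability at most $3n^{1-4K}$. Summing over the queries, the real and ideal runs differ with probability at most $3n^{1-3K}\le3/n^2$.

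The expected error is thus at least $(1-\sqrt\gamma)/2-3/n^2$, and eq. 4 completes the proof. □

One more round removes the difficulty.

**Theorem 9** *Under the uniform distribution, every target in $\mathcal F(n,K,L)$ can be learned to error $\epsilon$ in $L$ rounds, with at most $n$ statistical queries of tolerance $\tau=\epsilon/(4n)^L$.*

**Proof:** In round $t$ the learner guesses the choices of level $t$. Let $f_t$ be the network with the guessed choices on levels up to $t$ and the true choices above. Let $e_t=P(f_t\ne f_\sigma)$, so that $e_0=0$.

For a unit $v$ of level $t$, let $\varphi_v$ be $\Delta/2$ applied to the inputs of $v$, as computed from the earlier guesses. The learner asks the query $y\varphi_v(\mathbf x)$. It guesses 1 if the answer is positive, and 0 otherwise.

Since $\varphi_v$ is balanced, and $\langle U_1,\Delta/2\rangle=\zeta=-\langle U_0,\Delta/2\rangle$, we have
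$$\langle f_{t-1},\varphi_v\rangle=(2\sigma_v-1)\,\zeta\,E[I_v],$$
where $I_v$ refers to the network $f_{t-1}$. The answer is within $\tau+2e_{t-1}$ of this number. So a wrong guess implies $\zeta E[I_v]\le\tau+2e_{t-1}$.

Changing the choice of $v$ changes the network on a fraction $\zeta E[I_v]$ of the inputs. The value $E[I_v]$ does not depend on the other choices of level $t$, because the outputs of those units are always independent unbiased signs. Hence
$$e_t\le e_{t-1}+n(\tau+2e_{t-1}).$$
By induction $e_t\le(4n)^t\tau$. The learner outputs $f_L$. □

Fix $r$, and take $L=r+1$ and $K=\lfloor(\log n)^c\rfloor$. Theorems 8 and 9 then give a class of monotone μ-networks that is learnable with polynomially many queries of inverse-polynomial tolerance in $r+1$ rounds, but not in $r$ rounds.

### 4.5 Learning with Attribute Noise

The blocks of level 0 have played no role so far. Under attribute noise they make the inputs of the lowest units unpredictable, so that even the first level cannot be learned.

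**Theorem 10** *Let $n$ be sufficiently large, let $K\le(\log n)^c$ be a positive integer, and let $n^{-1/25}\le\eta\le1/2$. Every algorithm that receives at most $n^K$ uniform examples with attribute noise of rate $\eta$ has expected error at least $1/2-n^{-1/50}$ on a random target from $\mathcal F(n,K,1)$.*

**Proof:** Let $\rho=1-2\eta$ and $(Tf)(\tilde{\mathbf x})=E[f(\mathbf x)\mid\tilde{\mathbf x}]$. The operator $T$ multiplies $\hat f(S)$ by $\rho^{|S|}$. Since $\tilde{\mathbf x}$ is uniform, single noisy examples of two targets $f,f'$ are at total variation distance
$$\tfrac12E|T(f-f')|\le\tfrac12\|T(f-f')\|.$$

By eq. 4 we have $1-\rho^2\ge\eta\ge\gamma$. Lemma 1 and eq. 4 then give $\|TM_h\|^2=S_h(\rho^2)\le\gamma$.

Suppose that $f$ and $f'$ differ in the choice of one unit. Up to sign, $f-f'$ is then given by eq. 6, with each $H_i$ a copy of $M_h$. The operator $T$ acts separately on factors with disjoint variables, the functions $TH_i$ are balanced, and $\|TI_v\|\le1$. Therefore
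$$\|T(f-f')\|^2\le\sum_S\hat\Delta(S)^2\gamma^{|S|}\le\|\Delta^{\le}\|^2+2\gamma^k\le3n^{-10K}.$$

Changing the units one at a time, we see that $n^K$ noisy examples of any $f_\sigma$ are within total variation $n^{1-4K}\le n^{-3}$ of $n^K$ noisy examples of the network whose choices are all 0. A hypothesis computed from the latter examples is independent of $\sigma$. By lemma 7 and eq. 4, the expected error is at least
$$(1-\sqrt\gamma)/2-n^{-3}\ge1/2-n^{-1/50}.\qquad\square$$

The two kinds of noise thus behave very differently on $\mathcal F(n,K,1)$. Kearns (1998) shows that a learner using polynomially many statistical queries of inverse-polynomial tolerance can be simulated with polynomially many examples whose labels are flipped at any fixed rate below $1/2$. By theorem 9, this applies to $\mathcal F(n,K,1)$.

## 5 Conclusion and Open Problems

For μ-perceptron networks with unrestricted weights, the search for better statistics cannot succeed. On the uniform distribution, no polynomial list of statistics, estimated to inverse-polynomial accuracy, determines the target even roughly. This remains true if the list may be revised any fixed number of times, and if the architecture and the signs of the weights are known. A vanishing rate of attribute noise makes polynomially many examples insufficient for every algorithm.

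Our construction needs superpolynomial weights, and lemma 5 cannot do without large ones. Suppose that a nonconstant perceptron $g$ on $\{0,1\}$ inputs has an integer threshold $\theta$ and integer weights of total absolute value $W$. For any boolean $g'$ and any distribution, Chow's argument gives
$$E\big[(g-g')(\mathbf w\cdot\mathbf x-\theta+\tfrac12)\big]\ge\tfrac12P(g\ne g').$$
So some statistic of order 1 differs by $\Omega(P(g\ne g')/W)$. Our results do not decide whether depth can replace large weights in theorems 8 and 10.

We have made no attempt to optimize the constant $c$. It would be interesting to determine the true number of rounds, and the true number of noisy examples, needed for the whole class of μ-perceptron networks.

## Appendix A: Proof of lemma 3

At the point $\mathbf q$, let $z_j=1$ for all $j$ and $y_d=2^{-d}$ for $d\ge1$. The value of $y_0$ is chosen in step 4. The relation $\equiv$ is preserved by sums, products and substitution into analytic functions.

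We always expand polynomials fully, without collecting like terms. The *mass* of an expansion is the sum of the absolute values of its terms at $\mathbf q$.

The monomials $z_j^2z_{j+1}$ have charge 0. They satisfy the telescoping identity
$$\sum_{j=0}^{J-1}(-1)^j2^{-j-1}\ln(z_j^2z_{j+1})=\ln z_0-\kappa\ln z_J.\tag{7}$$
We replace the constants and the logarithms on the left by polynomials, and then exponentiate.

**Step 1: the constants.** The numbers $2^{-j}$ have too many digits to serve as coefficients, so we imitate them with the variables $y_d$. Define $B_j$ for $0\le j\le J$ as follows. If $j<2(k+1)^2$, let $B_j=2^{-j}$. Otherwise let $d=\lfloor j/(k+1)\rfloor$, so that $d\ge2(k+1)$, and let
$$B_j=\sum_{i=1}^{k+1}(-1)^{i+1}\binom{k+1}{i}\,y_d^{\,i}\,B_{j-id}.$$
By induction,
$$B_j\equiv2^{-j}\big(1-(1-2^dy_d)^{k+1}\big)\equiv2^{-j}.$$
Also by induction, $B_j$ has mass at most $2^{-j/2}$, because
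$$\sum_{i=1}^{k+1}\binom{k+1}i2^{-id}\,2^{-(j-id)/2}\le2^{-j/2}\,2^{k+1}\,2^{-d/2}\le2^{-j/2}.$$
Each recursive step lowers $j$ by at least $j/(2k+2)$, so the recursion has depth $O(k\log J)$.

**Step 2: the logarithm.** For $1\le i\le k$, let
$$\lambda_i=\frac1{i^2}\prod_{1\le l\le k,\ l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i+1}(k!)^2}{i^2(k-i)!(k+i)!},$$
and put
$$\mathrm{Lg}(u)=\sum_{i=1}^k\lambda_i\big(u^{i^2}-1\big).$$
For $1\le a\le k$, interpolate $t^{a-1}$ at the nodes $1,4,\dots,k^2$ and evaluate at 0. This shows that $\sum_i\lambda_ii^{2a}$ is 1 if $a=1$ and 0 otherwise. Hence $\mathrm{Lg}(e^t)=t+O(t^{k+1})$, so $\mathrm{Lg}(u)$ agrees with $\ln u$ to order $k$ at $u=1$. Since $|\lambda_i|\le2/i^2$, its mass at $u=1$ is less than 7.

**Step 3: the sum.** Let
$$\Gamma=\sum_{j=0}^{J-1}(-1)^jB_{j+1}\,\mathrm{Lg}(z_j^2z_{j+1}).$$
All its terms have charge 0, and its mass is less than $7\sum_{j\ge1}2^{-j/2}<17$. By eq. 7,
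$$\Gamma\equiv\ln z_0-\kappa\ln z_J.$$
Separate the terms by sign, writing $\Gamma=\Gamma_+-\Gamma_-$. Since $\Gamma(\mathbf q)=0$, the polynomials $\Gamma_+$ and $\Gamma_-$ have the same value $G<9$ at $\mathbf q$.

**Step 4: the exponential.** The variable $y_0$ has not yet been used. Give it the value $1-G/10\in(0,1]$. Then $\alpha=y_0+\Gamma_+/10$ and $\beta=y_0+\Gamma_-/10$ both equal 1 at $\mathbf q$. The polynomial
$$\mathrm{Ex}(t)=\sum_{i=0}^k\frac{(t-1)^i}{i!}=\sum_{a=0}^k\frac{t^a}{a!}\sum_{b=0}^{k-a}\frac{(-1)^b}{b!}$$
has nonnegative coefficients, and agrees with $e^{t-1}$ to order $k$ at $t=1$. Define
$$Q_0=\mathrm{Ex}(\alpha)^{10},\qquad Q_1=z_0\,\mathrm{Ex}(\beta)^{10}.$$
Part 1 of the lemma is immediate. Part 2 follows from
$$z_J^\kappa Q_0\equiv z_J^\kappa\,e^{\Gamma}\,e^{10\beta-10}\equiv z_0\,e^{10\beta-10}\equiv Q_1.$$

**Step 5: listing the terms.** A term of $B_j$ is specified by the $O(k\log J)$ indices $i$ chosen in its recursion. A term of $\Gamma$ is specified by $j$, a term of $B_{j+1}$, and one of the $2k$ terms of $\mathrm{Lg}$. Its sign tells whether it belongs to $\Gamma_+$ or to $\Gamma_-$. A term of $Q_b$ is specified by $b$ and, for each of the ten factors, an exponent $a\le k$ and a sequence of $a$ terms of $\alpha$ or $\beta$.

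These specifications have small length. The coefficient and the list of factors of a term are computed from its specification in small time. Every denominator divides
$$D=(k!)^{10}\Big(10\cdot2^{2(k+1)^2}\big((2k)!\big)^4\Big)^{10k},$$
which has a small number of digits.

Encode each specification by exactly one string $\omega$ of a fixed small length, and let $\mathrm{coef}(\omega)$ be $D$ times the coefficient of its term. For all other strings let $\mathrm{coef}(\omega)=0$. This proves part 3. □
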